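\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\E}{\mathbf{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\wid}{\operatorname{wd}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Near-Linear Non-Interactive Locally Private Hypothesis Selection\\ with Approximation Factor $(\log k)^{1/3+o(1)}$}
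\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hypothesis selection under local differential privacy when no interaction is allowed.
Each user holds one sample from an unknown distribution $p$ and sends one private message.
The curator must choose, among $k$ known distributions, one whose total variation distance to $p$ is comparable to the smallest such distance, $\OPT$.
With $\tilde O(k)$ users, the best published guarantee is an error of order $\sqrt{\OPT\cdot\log k}$, and error proportional to $\OPT$ has required $\tilde O(k^{3/2})$ users.

We show that $k\cdot\polylog(k)/(\alpha^2\ve^2)$ users suffice for error $(\log k)^{1/3+o(1)}\cdot\OPT+\alpha$, with no assumption on $p$ or on the hypotheses.
This number of users is optimal up to the factor $\polylog(k)$.
With $k^{\delta}$ times as many users, the approximation factor drops to $\delta^{-1/2}(\log\log k)^{O(1)}$.
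Our tests are built from random walks on the set of hypotheses.
The main ingredient is an $L_1$ inequality for reversible Markov chains, which says that the local variation of a nearly harmonic function can be detected by comparing its values at the two ends of a short walk.
\end{abstract}

\section{Introduction}

Choosing the best of several candidate models is a basic step in statistics.
In \emph{hypothesis selection}, the candidates are $k$ known distributions and the data come from a distribution $p$ which need not be any of them.
We want a candidate that is nearly as close to $p$ as the best one.
Without privacy, $O(\log k)$ samples suffice~\cite{Yat85,DL01}, and this remains true under central differential privacy~\cite{BKSW19}.

In the \emph{local} model of differential privacy (LDP), every user randomizes her sample before anyone else sees it.
Gopi, Kamath, Kulkarni, Nikolov, Wu, and Zhang~\cite{GKK+20} showed that hypothesis selection then needs $\Omega(k)$ users, and that $\tilde O(k)$ suffice if the curator may adapt its questions to earlier answers.
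Adaptivity is costly in deployed systems, so one would like a protocol in which all users report at once.

Such protocols are much less well understood.
The non-interactive protocol of~\cite{GKK+20} uses $\tilde O(k)$ users, but it needs $p$ to be extremely close to a candidate.
Kamath, Pour, Regehr, and Woodruff~\cite{KPRW25} handle every $p$ with $\tilde O(k^{3/2})$ users, and they ask whether $\tilde O(k)$ is possible.
The difficulty is that there are $\binom k2$ pairs of candidates to tell apart.
Each pair needs a test that is \emph{bounded} on the whole domain, since $p$ may put a little mass anywhere, and only about $k$ measurements are available to serve all of these tests.
How good an approximation can a near-linear number of users give in one round?

\subsection{Results, Techniques, and Discussion}

We first fix the problem.

\begin{definition}
Let $\mathcal Q=\{q_1,\dots,q_k\}$ be known distributions, let each of $n$ users hold an independent sample from an unknown distribution $p$, and let $\OPT=\min_i\dtv(p,q_i)$.
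A protocol achieves \emph{approximation factor $C$ and accuracy $\alpha$} if it outputs $\hat q\in\mathcal Q$ with $\dtv(p,\hat q)\le C\cdot\OPT+\alpha$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\mathcal Q$ and all $\alpha,\beta,\ve\in(0,1)$, there is a non-interactive $\ve$-LDP protocol with
\[
n=\frac{k\cdot\polylog(k)\cdot\log(2/\beta)}{\alpha^2\ve^2}
\]
users which, for every $p$, with probability at least $1-\beta$, achieves accuracy $\alpha$ and approximation factor $(\log k)^{1/3}(\log\log k)^{O(1)}$.
\end{theorem}

Non-interactive protocols need $\Omega(k\log k/(\alpha^2\ve^2))$ users even when $\OPT=0$~\cite{Ull18,GKK+20}.
So the dependence on $\alpha$ and $\ve$ is optimal, and the dependence on $k$ is optimal up to logarithmic factors.
With more users the factor improves quickly.

\begin{theorem}\label{thm:tradeoff}
For every $\delta\in(0,1)$, possibly depending on $k$, multiplying $n$ in Theorem~\ref{thm:main} by $k^\delta$ allows approximation factor $\delta^{-1/2}(\log\log k)^{O(1)}$.
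\end{theorem}

These theorems do not give a constant factor with $\tilde O(k)$ users, and that question remains open.
They are also asymptotic statements about sample complexity.
The hidden exponents are large absolute constants, and we make no claim about running time.

\paragraph{Techniques.}
Think of the pairs that still need a test as a graph on the hypotheses, of degree about $D$.
Testing each edge separately costs $kD$, so we must save a factor of $D$.
Each domain point $x$ defines a function $h_x(i)=q_i(x)$ on the vertices.
We need a bounded function on the edges that correlates with the gradient of $h_x$, and as $x$ varies these functions should have effective dimension $\tilde O(k)$.

There are two natural sources of such functions.
One can write an edge as the sum of the other edges on a cycle, which loses the length of the cycle, about $\log k/\log D$.
Or one can use functions of a single vertex, which fails when $h_x$ is nearly harmonic for the random walk.

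We add a third source.
To decide which end of an edge has the larger value, walk away from both ends and compare the values found there.
This test is a combination of products of two functions, each smoothed by the walk.
Smoothing for $\ell$ steps shrinks the effective dimension of one factor by about $D^{\ell}$.
It also brings the other factor within $1/D$ of a space of dimension about $k^{1/\ell}$.
The product is therefore affordable once $\ell\approx\sqrt{\log k/\log D}$, long before the walk closes a cycle.
When $D$ is small, a clipped logarithm of $h_x$ gives a better test, unless the walk travels far, which strengthens the comparison test.
These effects balance at $(\log k)^{1/3}$.

Two things need proof.
First, the comparison test must carry signal although $h_x$ is arbitrary and we control only its $L_1$ norms.
This is Proposition~\ref{prop:drift}.
Second, the dimension bounds hold only after the graph is cut into small-set expanders, and a vertex may lie in polynomially many (in the degree) of these pieces.
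So we cannot afford the tests that check harmonicity inside a piece.
We get around this by cutting up the \emph{endpoints of walks} rather than the edges, and applying Proposition~\ref{prop:drift} twice.

Section~\ref{sec:protocol} gives the protocol and reduces both theorems to a statement about graphs.
Section~\ref{sec:walks} reduces that statement to graphs of large degree, which are handled in Sections~\ref{sec:drift} and~\ref{sec:large}.

\subsection{Related Work}

Hypothesis selection goes back to Yatracos~\cite{Yat85} and to Devroye and Lugosi~\cite{DL01}.
For recent work on its running time, see~\cite{KST26,AAC+26}.
In the interactive local model, Pour, Ashtiani, and Asoodeh~\cite{PAA24} reached the optimal $O(k/(\alpha^2\ve^2))$ users, with factor $9$ and $O(\log\log k)$ rounds.

The closest works are~\cite{GKK+20} and~\cite{KPRW25}.
The former gives error $O(\sqrt{\OPT\cdot\log k})+\alpha$ from $\tilde O(k/(\alpha^4\ve^2))$ users in one round.
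The latter gives factor $13$ from $\tilde O(k^{3/2}/(\alpha^2\ve^2))$ users, by finding triangles of hypotheses in which one test serves two pairs.
It also refutes the stronger flattening lemma asked for in~\cite{GKK+20}.
Our final selection rule is a variant of the relaxed minimum distance estimator of~\cite{KPRW25}, and our use of cycles extends their use of triangles.

We borrow several other ideas.
Estimating many queries through a factorization is the mechanism studied by Edmonds, Nikolov, and Ullman~\cite{ENU20}, and our randomizer is a Gaussian form of the one of Duchi, Jordan, and Wainwright~\cite{DJW13}.
That small-set expanders have few large eigenvalues, and that graphs decompose into such pieces, is due to Arora, Barak, and Steurer~\cite{ABS10}.
Lemma~\ref{lem:baseline} is in the spirit of the Markov cotype inequalities of Ball~\cite{Bal92} and of Mendel and Naor~\cite{MN13}.
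We prove all the versions that we use.

\section{Preliminaries}\label{sec:pre}

Logarithms are natural unless a base is shown, and $\lambda=\log\log k$ throughout.
We assume that $k$ exceeds a large absolute constant, since otherwise all pairs can be tested separately.
The notation $\polylog(k)$ means $(\log k)^{O(1)}$, and $o(1)$ refers to $k\to\infty$.

\begin{definition}[\cite{War65,KLN+11}]
A protocol is \emph{non-interactive and $\ve$-LDP} if each user sends a single message $\mathcal R(x)$, computed from her own sample $x$ and her own randomness, and $\Pr[\mathcal R(x)\in A]\le e^\ve\Pr[\mathcal R(x')\in A]$ for all $x,x'$ and all events $A$.
\end{definition}

Recall that $\dtv(p,q)=\frac12\|p-q\|_1$.
We may assume that the domain $\mathcal X$ is finite.
Indeed, each user can replace her sample by its cell in the partition generated by the sets $\{q_i>q_j\}$.
This preserves every $\|q_i-q_j\|_1$ and does not increase any $\|p-q_i\|_1$, which is all that our analysis uses.

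For $x\in\mathcal X$ let $h_x(i)=q_i(x)$.
For an ordered pair $e=(i,j)$ let $\nabla h(e)=h(i)-h(j)$.
The \emph{length} of $e$ is $|e|=\|q_i-q_j\|_1=\sum_x|\nabla h_x(e)|$.

\paragraph{Markov chains.}
All chains are finite, and need not be irreducible.
For a reversible chain $P$ with stationary law $\pi$, we let $X_0,X_1,\dots$ be the stationary walk.
Inner products and $\|\cdot\|_2$ are taken in $L_2(\pi)$, and
\[
\|h\|=\E|h(X_0)|,\qquad \osc_m(h)=\E|h(X_0)-h(X_m)|.
\]
On a graph, $P$ is the simple random walk, so each step is a uniform oriented edge.

\paragraph{Width.}
Let $\mathcal F$ be a family of functions on a finite probability space.
Its \emph{width} $\wid(\mathcal F)$ is the infimum of the Hilbert--Schmidt norms of linear maps from a Euclidean space to $L_2$ that send the unit ball to a superset of $\mathcal F$.
Equivalently, it is the infimum of $(\E_z\|w_z\|_2^2)^{1/2}$ over systems of vectors $w_z$ such that every $f\in\mathcal F$ has the form $f(z)=\ip{w_z}{\phi}$ with $\|\phi\|_2\le1$.

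\begin{fact}\label{fact:width}
Width has the following properties.
\begin{enumerate}
\item[(a)] A ball of radius $\rho$ in an $r$-dimensional subspace has width at most $\rho\sqrt r$.
\item[(b)] Taking symmetric convex hulls or conditional expectations does not increase width.
\item[(c)] Both $\mathcal F+\mathcal G$ and $\mathcal F\cup\mathcal G$ have width at most $\wid(\mathcal F)+\wid(\mathcal G)$.
\item[(d)] If $S$ takes at most $r$ values, then $\{\E[g(S)\mid T]:|g|\le1\}$ has squared width at most $r\cdot\E\max_\sigma\Pr[S=\sigma\mid T]$.
\end{enumerate}
\end{fact}
\begin{proof}
Parts (a) and (b) are immediate.
For (c), given maps $A,B$ of norms $a,b$, use $(\phi,\phi')\mapsto\sqrt{(a+b)/a}\,A\phi+\sqrt{(a+b)/b}\,B\phi'$, which has norm $a+b$.
For (d), take $w_T=\sqrt r\,(\Pr[S=\sigma\mid T])_\sigma$ and $\phi=g/\sqrt r$.
\end{proof}

\begin{fact}\label{fact:regular}
Consider a simple graph with $v$ vertices and $m\ge2v$ edges, and let $D=\lfloor m/(2v)\rfloor$.
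By deleting at most half of the edges and splitting vertices into copies, we can obtain a simple graph with at most $8v$ vertices and all degrees in $[D,2D]$.
\end{fact}
\begin{proof}
Repeatedly delete vertices of degree less than $D$, losing at most $vD\le m/2$ edges.
Then divide the edges at each vertex into groups of size between $D$ and $2D$, with one copy of the vertex per group.
There are at most $2m/D\le8v$ copies.
\end{proof}

\section{Hypothesis Selection via Probes}\label{sec:protocol}

In this section we describe the protocol and reduce its analysis to Proposition~\ref{prop:probe}.

\subsection{The Protocol}

\begin{definition}
A set $E$ of pairs of hypotheses is \emph{$(C,M)$-separated} if there are unit vectors $\phi(x)$, $x\in\mathcal X$, and vectors $w_e$, $e\in E$, with $\|w_e\|_2^2\le M$, such that the tests $f_e(x)=\ip{w_e}{\phi(x)}$ satisfy
\[
|f_e(x)|\le1\quad\text{for all }x,\qquad\text{and}\qquad \Big|\sum_xf_e(x)\nabla h_x(e)\Big|\ge\frac{|e|}{C}.
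\]
\end{definition}

It is enough to have $\|\phi(x)\|_2\le1$, since an extra coordinate restores unit length.
Every set $E$ is $(1,|E|)$-separated, by taking $\phi(x)=|E|^{-1/2}(\sgn\nabla h_x(e))_{e\in E}$.

\begin{algorithm}
\caption{Non-interactive selection from separated groups}\label{alg:main}
\begin{algorithmic}[1]
\Require A partition of the pairs of length at least $\alpha$ into $(C,M)$-separated groups, each with its own users.
\For{each group and each of its users, holding sample $x$}
\State The user draws a standard Gaussian vector $g$ and computes $\sgn\ip{g}{\phi(x)}$.
\State She flips this sign with probability $1/(1+e^\ve)$, and sends the result $y$ together with $g$.
\EndFor
\State For each pair $e$, let $\hat f_e$ be the average of $\sqrt{\pi/2}\cdot\frac{e^\ve+1}{e^\ve-1}\cdot y\ip{g}{w_e}$ over the users of its group.
\State Let $\mathrm{score}(i)=\max_{e\ni i}\big(|\hat f_e-\E_{q_i}f_e|-|e|/(4C)\big)$, with $\max\emptyset=-\infty$.
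\State \textbf{return} a hypothesis of minimum score.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:protocol}
Suppose that for each $\vartheta\in\{\alpha,2\alpha,4\alpha,\dots\}$, the pairs with length in $[\vartheta,2\vartheta)$ are partitioned into at most $J$ groups, each $(C,M)$-separated.
Then Algorithm~\ref{alg:main} is non-interactive and $\ve$-LDP.
With $O(JMC^2\log(k/\beta)/(\alpha^2\ve^2))$ users, it achieves factor $4C+1$ and accuracy $\alpha$ with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
The vector $g$ is independent of the data and $y$ is a randomized response, which gives privacy.
Since $\E[\sgn\ip g\phi\,\ip gw]=\sqrt{2/\pi}\,\ip w\phi$ for a unit vector $\phi$, each term of $\hat f_e$ has mean $\E_pf_e$.
Each term is subgaussian with parameter $O(\sqrt M/\ve)$.
Assign $O(MC^2\log(k/\beta)/(\vartheta^2\ve^2))$ users to each group at scale $\vartheta$.
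The total is a geometric series with the stated sum.
With probability at least $1-\beta$, we have $|\hat f_e-\E_pf_e|\le|e|/(4C)$ for all $e$.

On this event, let $q_{i^*}$ be closest to $p$ and let $q_i$ be the output.
Then $\mathrm{score}(i)\le\mathrm{score}(i^*)\le\|p-q_{i^*}\|_1$.
If $e=(i,i^*)$ has length at least $\alpha$, then
\[
\frac{|e|}{C}\le|\E_{q_i}f_e-\E_{q_{i^*}}f_e|\le2\|p-q_{i^*}\|_1+\frac{|e|}{2C}.
\]
Hence $|e|\le\max\{\alpha,\,4C\|p-q_{i^*}\|_1\}$, and the triangle inequality completes the proof.
\end{proof}

\subsection{From Probes to Separated Groups}

We find the groups one at a time, using tests that work on average over the edges of a graph.

\begin{definition}
A \emph{$D$-balanced graph} is a simple graph with $O(k)$ vertices, each labelled by a hypothesis, whose degrees lie in $[D,2D]$.
It has \emph{scale $\vartheta$} if all its edges have length between $\vartheta$ and $\vartheta\cdot\polylog(k)$.

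A \emph{probe} on such a graph consists of a distribution $\omega$ on oriented edges, at most $\polylog(k)$ times the uniform one, and functions $f_x$, $x\in\mathcal X$, from oriented edges to $[-1,1]$.
Its \emph{signal} is $\sum_x\E_{e\sim\omega}[f_x(e)\nabla h_x(e)]$.
It has \emph{slack $\rho$} if all $f_x$ lie within $L_2(\omega)$-distance $\rho$ of one family of squared width $k\cdot\polylog(k)$.
\end{definition}

We will pass from one balanced graph to another at most twice, so all implied constants stay absolute.

\begin{proposition}\label{prop:probe}
Let $\log^3k\le D\le k$.
Every $D$-balanced graph of scale $\vartheta$ has a probe with slack $D^{-1/2}$ and signal at least $\vartheta/C_D$, where
\[
C_D=\lambda^{O(1)}\cdot\min\Big\{(\log k)^{1/3},\ \sqrt{\log k/\log D}\Big\}.
\]
\end{proposition}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:tradeoff}]
Let $D_0=\lceil\max\{k^\delta,\log^3k\}\rceil$, with $\delta=0$ for Theorem~\ref{thm:main}, and let $C=C_{D_0}$.
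Fix $\vartheta$, and let $E$ be the set of pairs with length in $[\vartheta,2\vartheta)$ that are not yet in a group.
If $|E|\le2kD_0$, then $E$ is $(1,2kD_0)$-separated and forms the last group.

Otherwise, Fact~\ref{fact:regular} turns at least half of $E$ into a $D$-balanced graph with $D\ge D_0$.
Take the probe of Proposition~\ref{prop:probe}.
The space $L_2(\omega)$ has dimension $O(kD)$, so its ball of radius $D^{-1/2}$ has width $O(\sqrt k)$.
By Fact~\ref{fact:width}(c), we can write $f_x(e)=\ip{w_e}{\phi(x)}$ with $\|\phi(x)\|_2\le1$ and $\E_\omega\|w_e\|_2^2\le M_0=k\cdot\polylog(k)$.

The quantity $\sum_xf_x(e)\nabla h_x(e)$ is at most $2\vartheta$ and has mean at least $\vartheta/C$.
So it is at least $\vartheta/(2C)$ with $\omega$-probability at least $1/(4C)$.
Discarding the edges with $\|w_e\|_2^2>8CM_0$ leaves probability at least $1/(8C)$, and hence at least $|E|/\polylog(k)$ pairs.
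These pairs form a $(4C,8CM_0)$-separated group.
Repeating, we finish with $\polylog(k)$ groups at each scale, and Lemma~\ref{lem:protocol} applies.
\end{proof}

\section{Probes from Random Walks}\label{sec:walks}

In this section we derive Proposition~\ref{prop:probe} from the following result on graphs of large degree, which is proved in Section~\ref{sec:large}.

\begin{proposition}\label{prop:large}
Let $D\ge\log^3k$ and $\log d\ge100\sqrt{\log k\log D}$.
Every $d$-balanced graph of scale $\vartheta$ has a probe with slack $D^{-1/2}$ and signal at least $\vartheta/\lambda^{O(1)}$.
\end{proposition}

For a balanced graph of scale $\vartheta$ and an integer $s\ge1$, define
\[
\Delta_s=\max_{s\le\ell\le2s}\E\|q_{X_0}-q_{X_\ell}\|_1 .
\]
The triangle inequality through $X_{s+m}$ gives
\begin{equation}\label{eq:Delta}
\sum_x\osc_m(h_x)=\E\|q_{X_0}-q_{X_m}\|_1\le2\Delta_s\qquad(0\le m\le s).
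\end{equation}
In particular, $\Delta_s\ge\vartheta/2$.
When $\Delta_s$ is small we find a probe directly.
When it is large we pass to a graph whose edges are walks.

\subsection{Subtracting a Baseline}

\begin{lemma}\label{lem:baseline}
Let $P$ be a reversible chain, $h$ a function on its states, and $s\ge1$ an integer.
Put $V_s(h)=\osc_s(h)+\frac1s\sum_{m=0}^{s-1}\osc_m(h)$.
There is a function $b$ with
\[
\|h-b\|\le2V_s(h),\qquad \osc_1(b)\le\frac{15V_s(h)}{\sqrt s},\qquad \|b-Pb\|\le\frac{8V_s(h)}{s}.
\]
\end{lemma}
\begin{proof}
First let $h$ be $\{0,1\}$-valued.
Write $V=V_s(h)$ and $g=\frac1s\sum_{m<s}P^mh$.
Then $\|h-g\|\le V$ and $\|g-Pg\|=\frac1s\|h-P^sh\|\le V/s$.
As $0\le g\le1$,
\[
\E(g(X_0)-g(X_1))^2=2\ip{g}{g-Pg}\le2V/s.
\]
Let $b=3g^2-2g^3$, so that $|h-b|\le2|h-g|$.
On $[0,1]$, the cubic has derivative $6g(1-g)\le\min\{3/2,\,6|h-g|\}$ and second derivative at most $6$ in absolute value.
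Taylor's formula and Cauchy--Schwarz give
\[
\osc_1(b)\le6\sqrt{V\cdot2V/s}+6V/s,\qquad \|b-Pb\|\le\tfrac32V/s+6V/s .
\]
For general $h$, let $b_\theta$ be the function obtained from $\one[h>\theta]$, and set $b=\min h+\int_{\min h}^{\max h}b_\theta\,d\theta$.
The three bounds integrate, because $\int V_s(\one[h>\theta])\,d\theta=V_s(h)$.
\end{proof}

\subsection{Walks That Stay Close}

\begin{lemma}\label{lem:close}
There is an absolute constant $c>0$ with the following property.
If a $D$-balanced graph of scale $\vartheta$, with $D\ge3$, satisfies $\Delta_s\le c\vartheta\sqrt{s/\log D}$, then it has a probe with slack $0$ and signal $\Omega(\vartheta/\sqrt{s\log D})$.
\end{lemma}
\begin{proof}
Let $\omega$ be uniform.
Fix $x$, write $h=h_x$, take $b$ from Lemma~\ref{lem:baseline}, and let $u=h-b$.
Call an edge \emph{high} if it has an endpoint with $|u|>D\|u\|$.
High edges have probability at most $2/D$.
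Consider the two functions
\[
e\mapsto\one[e\text{ is high}]\cdot\sgn\nabla h(e)\qquad\text{and}\qquad (i,j)\mapsto\sgn(h-Ph)(i).
\]
The first lies in a ball of radius $\sqrt{2/D}$ in dimension $O(kD)$.
The second lies in the unit ball of a fixed subspace of dimension $O(k)$.
So both families have width $O(\sqrt k)$.
Let $f_x$ be the average of the two functions.
Their correlations with $\nabla h$ are $a_x=\E[|\nabla h|\,\one[\text{high}]]$ and $a'_x=\|h-Ph\|$.

Suppose that $u\ne0$.
Clip $u/\|u\|$ to $[-D,D]$, and let $\varphi$ be the inverse hyperbolic sine of the result, so that $|\varphi|\le2\log D$.
On every edge $\nabla u\,\nabla\varphi\ge0$.
On an edge $(i,j)$ that is not high,
\[
(\nabla u)^2\le\nabla u\,\nabla\varphi\cdot\big(\|u\|+|u(i)|+|u(j)|\big).
\]
Also $\E[\nabla u\,\nabla\varphi]=2\ip{\varphi}{u-Pu}\le4\log D\cdot\|u-Pu\|$.
By Cauchy--Schwarz,
\[
\osc_1(h)\le a_x+\osc_1(b)+\sqrt{12\log D\cdot\|u\|\cdot\big(a'_x+\|b-Pb\|\big)},
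\]
and this also holds if $u=0$.
Now sum over $x$.
By~\eqref{eq:Delta}, $\sum_xV_s(h_x)\le4\Delta_s$.
Writing $a=\sum_xa_x$ and $a'=\sum_xa'_x$, another use of Cauchy--Schwarz gives
\[
\vartheta\le a+O\big(\sqrt{a'\Delta_s\log D}\big)+O\big(\Delta_s\sqrt{(\log D)/s}\big).
\]
For small $c$ the last term is at most $\vartheta/2$.
Then $a\ge\vartheta/4$, or $a'=\Omega(\vartheta^2/(\Delta_s\log D))=\Omega(\vartheta/\sqrt{s\log D})$.
\end{proof}

\subsection{Raising the Degree}

The next lemma says that a walk either closes many cycles, which yields a probe, or reaches many vertices.

\begin{lemma}\label{lem:step}
Let $G$ be $D$-balanced of scale $\vartheta$.
Let $s$ be an integer with $2\le s\le\log k$ and $s\log D\ge(\log k)^{1/3}$.
Then one of the following holds.
\begin{enumerate}
\item[(a)] $G$ has a probe with slack $0$ and signal at least $\vartheta/(4s)$.
\item[(b)] There is a $D'$-balanced graph $G'$ of scale $\Delta_s/2$, with $D'\ge D^{s/4}$, such that every probe on $G'$ with signal $\sigma\ge0$ yields a probe on $G$ with the same slack and signal at least $\sigma/(2s)$.
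\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell\in[s,2s]$ attain $\Delta_s$.
Call a pair of vertices $(i,j)$ \emph{far} if its length is at least $\Delta_s/2$, and \emph{crowded} if $P^\ell(i,j)\ge2D^{-\ell/2}$ or $P^\ell(j,i)\ge2D^{-\ell/2}$.
The length of $(X_0,X_\ell)$ is at most $\vartheta\cdot\polylog(k)$ and has mean $\Delta_s\ge\vartheta/2$.
So this pair is far with probability at least $2\eta$, for some $\eta\ge1/\polylog(k)$.

\emph{Case 1: $(X_0,X_\ell)$ is crowded with probability at least $\eta$.}
Condition on the endpoints.
For odd $m<\ell$, call the step $(X_m,X_{m+1})$ \emph{light} if its value has conditional probability at most $1/D$.
These $\lfloor\ell/2\rfloor$ steps determine the walk, so at most $D^{\ell/2}$ walks between the endpoints have no light step.
Given either endpoint, each walk has probability at most $D^{-\ell}$.
Hence for a crowded pair some step is light with conditional probability at least $1/2$.
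Fix $m$ so that the event $\mathcal L$ that $e_0=(X_m,X_{m+1})$ is light has probability at least $\eta/\ell$.

Draw a second, conditionally independent walk with the same endpoints.
Let $e$ be chosen uniformly among its $\ell$ steps and the reversals of the other $\ell-1$ steps of the first walk.
For every $h$, the gradients of these $2\ell-1$ edges sum to $\nabla h(e_0)$.
Unconditionally, $e$ is a uniform oriented edge, and for every oriented edge $e_1$,
\begin{equation}\label{eq:light}
\Pr[e_0=e_1,\ \mathcal L\mid e]\le1/D .
\end{equation}
For a step of the second walk, this follows from the definition of light.
For a step of the first walk, it holds because the endpoint of $e_0$ farther from $e$ along the walk is a uniform neighbor of the nearer one.

Let $\omega$ be the law of $e$ given $\mathcal L$, and let $f_x(e)=\E[\sgn\nabla h_x(e_0)\mid e,\mathcal L]$.
The signal is $\E[\,|e_0|\mid\mathcal L]/(2\ell-1)\ge\vartheta/(4s)$.
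By Fact~\ref{fact:width}(d) and~\eqref{eq:light}, the squared width is at most $O(kD)/(D\Pr[\mathcal L])=k\cdot\polylog(k)$.
This is (a).

\emph{Case 2: otherwise.}
The far pairs that are not crowded have probability at least $\eta$.
Let $G$ have $v$ vertices.
Discard the pairs of probability below $\eta/(2v^2)$, and sort the rest into $O(\log k)$ classes in which probabilities agree within a factor of $2$.
Some class has probability at least $1/\polylog(k)$.
It is symmetric and has no loops.
Each of its pairs has probability at most $4D^{-\ell/2}/v$, so it has at least $vD^{\ell/2}/\polylog(k)$ pairs.
Fact~\ref{fact:regular} turns it into a $D'$-balanced graph $G'$ with $D'\ge D^{\ell/2}/\polylog(k)\ge D^{s/4}$.
The law of a uniform oriented edge of $G'$ is at most $\polylog(k)$ times that of $(X_0,X_\ell)$.

Given a probe $(\omega',f'_x)$ on $G'$, draw $e'\sim\omega'$.
Then draw an $\ell$-step walk in $G$ conditioned on having these endpoints, and let $e$ be a uniformly chosen step of it.
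The law $\omega$ of $e$ is at most $\polylog(k)$ times uniform.
The functions $f_x=\E[f'_x(e')\mid e]$ have signal $\sigma/\ell$ by telescoping.
They have the same slack, since conditional expectation increases neither width nor $L_2$-distance.
\end{proof}

\begin{corollary}\label{cor:step}
Let $D_1\ge D\ge\log^3k$.
Every $D_1$-balanced graph of scale $\vartheta_1$ has a probe with slack $D^{-1/2}$ and signal at least
\[
\vartheta_1\cdot\lambda^{-O(1)}\cdot\Big(1+\frac{\sqrt{\log k\log D}}{\log D_1}\Big)^{-1}.
\]
\end{corollary}
\begin{proof}
Apply Lemma~\ref{lem:step} with $s=1+\lceil400\sqrt{\log k\log D}/\log D_1\rceil$.
In case (a) we are done.
In case (b), the new graph has scale at least $\vartheta_1/4$ and satisfies the hypothesis of Proposition~\ref{prop:large}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:probe}]
Corollary~\ref{cor:step} with $D_1=D$ gives the bound $\lambda^{O(1)}\sqrt{\log k/\log D}$.
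It remains to obtain the other bound when $\log D\le(\log k)^{1/3}$.
Let $s=\lceil(\log k)^{1/3}\rceil$.

If $\Delta_s\le c\vartheta\sqrt{s/\log D}$, then Lemma~\ref{lem:close} gives signal $\Omega(\vartheta/s)$.
Otherwise, apply Lemma~\ref{lem:step}.
Case (a) again gives signal $\Omega(\vartheta/s)$.
In case (b), apply Corollary~\ref{cor:step} to $G'$.
Since $\log D'\ge\frac s4\log D$ and $s=O(\sqrt{\log k/\log D})$, the resulting probe on $G$ has signal at least
\[
\frac{\Delta_s}{\lambda^{O(1)}\sqrt{\log k/\log D}}\ \ge\ \frac{c\vartheta}{\lambda^{O(1)}}\sqrt{\frac{s}{\log k}}\ \ge\ \frac{\vartheta}{\lambda^{O(1)}(\log k)^{1/3}}.\qedhere
\]
\end{proof}

\section{Detecting Drift from the Ends of a Walk}\label{sec:drift}

In this section we prove the inequality behind Proposition~\ref{prop:large}.
Let $P$ be any reversible chain with $\min\pi\ge\exp(-\log^2k)$.

A \emph{view of length $\ell$} consists of a symmetric function $\tau=\tau(X_0,X_\ell)$ and a Markov kernel $J$ on the possible values of $(X_0,\tau)$.
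Write $S=(X_0,\tau)$ and $S'=(X_\ell,\tau)$.
Given the walk, draw $Z\sim J(S,\cdot)$ and $Z'\sim J(S',\cdot)$ independently.
Thus $Z$ and $Z'$ are blurred observations of the two ends.
Define
\[
U_h(\sigma)=\E[h(X_1)\mid S=\sigma]=\E[h(X_{\ell-1})\mid S'=\sigma],
\]
where the equality holds by reversibility.

\begin{proposition}\label{prop:drift}
Let $K\ge1$ and $N=\lceil(2200K\lceil\lambda^4\rceil^3)^2\rceil$.
Let $\|\cdot\|_*$ be a seminorm with $\|h\|_*\le\osc_1(h)$ for all $h$.
Suppose that for each $3\le\ell\le N+2$ there is a view of length $\ell$ such that, for all real functions $h,y,y'$,
\begin{align}
\|h-Ph\|&\le K\|h\|_*,\tag{A1}\label{A1}\\
\E\big|\E[h(X_1)-h(X_{\ell-1})\mid S]\big|&\le K\ell\|h\|_*,\tag{A2}\label{A2}\\
\E|U_h(Z)-U_h(S)|&\le K\ell\|h\|_*,\tag{A3}\label{A3}\\
\big|\E\big[(h(X_1)-h(X_{\ell-1}))\cdot\one[y(Z)>y'(Z')]\big]\big|&\le K\ell\|h\|_*.\tag{A4}\label{A4}
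\end{align}
Then $\osc_1(h)\le6K(N+2)\|h\|_*$ for every $h$.
\end{proposition}

Suppose for a contradiction that $\osc_1(h)=1$ and $\|h\|_*<1/(6K(N+2))$.
We first replace $h$ by a nonnegative function whose one-step variation is comparable to its mean.
We then show that the logarithm of such a function drifts along the walk, and that $Z$ and $Z'$ reveal the drift.

\subsection{Reduction to a Nonnegative Function}

For any $3\le\ell\le N+2$, let $O=U_h(Z)$ and $O'=U_h(Z')$.
Since $U_h(S)-h(X_0)=\E[h(X_1)-h(X_0)\mid S]$, condition~\eqref{A3} gives $\E|O-h(X_1)|\le2+K\ell\|h\|_*$.
The same bound holds for $\E|O'-h(X_{\ell-1})|$.
Moreover,
\[
(h(X_1)-h(X_{\ell-1}))\sgn(O-O')\ge|h(X_1)-h(X_{\ell-1})|-2|O-h(X_1)|-2|O'-h(X_{\ell-1})|.
\]
The sign is a difference of two comparisons, so~\eqref{A4} yields $\osc_{\ell-2}(h)\le8+6K\ell\|h\|_*\le9$.
Hence $V_N(h)\le18$.
Take $b$ from Lemma~\ref{lem:baseline} with $s=N$, and let $u=h-b$.
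Then
\[
\|u\|\le36,\qquad\osc_1(u)\ge1/2,\qquad\|u\|_*\le\|h\|_*+\osc_1(b)\le271/\sqrt N .
\]
Write $u=u_+-u_-$ for the positive and negative parts, and note that $\osc_1(u)=\osc_1(u_+)+\osc_1(u_-)$.
Changing the sign of $u$ if needed, we have $\osc_1(u_+)\ge1/4$, so $1/8\le\|u_+\|\le36$.
Rescale $u$ so that $v=u_+$ has mean $1$.

From now on, fix $\ell=\lceil\lambda^4\rceil$ and put $\eta=K\ell\|u\|_*$.
Then
\begin{equation}\label{eq:v}
\E v(X_0)=1,\qquad\osc_1(v)\ge c_0:=1/144,\qquad\eta\le\ell^{-2}.
\end{equation}
Redefine $O=U_u(Z)$ and $O'=U_u(Z')$.

\begin{claim}\label{clm:parts}
For either choice of sign,
\[
\|u_\pm-Pu_\pm\|\le\eta/\ell,\qquad
\E\big|\E[u_\pm(X_1)-u_\pm(X_{\ell-1})\mid S]\big|\le5\eta,\qquad
\E|O_\pm-U_{u_\pm}(S)|\le3\eta .
\]
\end{claim}
\begin{proof}
We have $u_+-Pu_+\le(u-Pu)_+$, and both $u_+-Pu_+$ and $u-Pu$ have mean zero.
So $\|u_+-Pu_+\|\le\|u-Pu\|\le\eta/\ell$ by~\eqref{A1}.
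The same holds for $u_-$.

Let $\chi=\one[u(X_0)>0]$, which is a function of $S$.
For $m\le\ell$, the variable
\[
u_+(X_m)-\chi u(X_m)=u_-(X_m)+(1-\chi)u(X_m)=(1-\chi)u_+(X_m)+\chi u_-(X_m)
\]
is nonnegative, and its mean is at most $\|P^mu_+-u_+\|+\|P^mu_--u_-\|\le2\eta$.
Together with~\eqref{A2}, this gives the second bound.
Finally, $U_{u_+}\ge(U_u)_+\ge\chi U_u$.
So the nonnegative function $U_{u_+}-(U_u)_+=U_{u_-}-(U_u)_-$ has mean at most $2\eta$, and~\eqref{A3} gives the third bound.
\end{proof}

Let $\Pr_m$ denote the probability measure with density $v(X_m)$.
Fix the constants $\zeta=c_0/100$ and $c_1=8+4\log(2/\zeta)$.
By Claim~\ref{clm:parts}, $\E[u_-(X_m)\one[O>0]]$ is at most $3\eta$ for $m=1$ and at most $8\eta$ for $m=\ell-1$.
Apply~\eqref{A4} to $u$ and the event $O_+>e^{c_1}O'_+$, which implies $O>0$.
Reversing the walk exchanges $\Pr_1$ with $\Pr_{\ell-1}$ and $O$ with $O'$, so we obtain
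\begin{equation}\label{eq:sym}
\Pr\nolimits_1[O_+>e^{c_1}O'_+]-\Pr\nolimits_1[O'_+>e^{c_1}O_+]\le12\eta=o(1).
\end{equation}

\subsection{The Drift Outweighs the Blur}

We now contradict~\eqref{eq:sym}.
Under $\Pr_1$, the sequence $X_1,\dots,X_\ell$ is the chain $P$ started from $\mu=v\pi$, and $X_0$ is a separate step from $X_1$.
By Claim~\ref{clm:parts}, the law of every $X_m$ is within $\eta$ of $\mu$ in total variation.
In particular, all $v(X_m)$ are positive with probability $1-o(1)$.
Let $\nu_0(i,j)=\mu(i)P(i,j)$, and define
\[
\gamma(i,j)=\log\frac{v(i)}{v(j)},\qquad\gamma_m=\gamma(X_m,X_{m+1}),\qquad
\Psi=\sum_{m=1}^{\ell-1}2\log\cosh(\gamma_m/2).
\]
The $m$th term of $\Psi$ is nonnegative and at least $|\gamma_m|-2\log2$.
Unless stated otherwise, probabilities below refer to $\Pr_1$.

\begin{claim}\label{clm:drop}
With probability at least $1-\zeta-o(1)$, we have $\gamma(X_1,X_\ell)\ge\Psi-2\log(2/\zeta)$.
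With probability at least $c_0/8-o(1)$, we have $\Psi>4c_1$.
\end{claim}
\begin{proof}
The set where $Pv>(1+1/\ell)v$ has $\mu$-measure at most $\eta$.
So with probability $1-O(\ell\eta)$, the walk avoids this set and the zeros of $v$.
Restricted to that event, the product
\[
\prod_{m=1}^{\ell-1}\frac{1+e^{-\gamma_m}}{2}=\exp\Big(\frac{\Psi-\gamma(X_1,X_\ell)}2\Big)
\]
has expectation at most $(1+\frac1{2\ell})^\ell\le2$, because $\E[e^{-\gamma_m}\mid X_1,\dots,X_m]=Pv(X_m)/v(X_m)$.
Markov's inequality gives the first statement.

Since $\osc_1(v)=2\E_{\nu_0}(1-e^{-\gamma})_+$, we get $\nu_0(\gamma\ge c_0/4)\ge c_0/4$ from~\eqref{eq:v}.
Each step has law within $\eta$ of $\nu_0$.
Hence, with probability at least $c_0/8-\eta$, at least a $c_0/8$ fraction of the steps have $\gamma_m\ge c_0/4$.
Then $\Psi=\Omega(\ell)$, which exceeds $4c_1$.
\end{proof}

Given $S'$, draw an auxiliary state $\tilde X$, independently of everything else, from the conditional law of $X_{\ell-1}$ given $S'$ under $\Pr_{\ell-1}$.
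(Choose it arbitrarily where this law is undefined.)
By Claim~\ref{clm:parts} and reversal, the laws of $S'$ under $\Pr_1$ and $\Pr_{\ell-1}$ are within $5\eta$.
Therefore
\begin{equation}\label{eq:couple}
\text{$(S',Z',\tilde X)$ under $\Pr\nolimits_1$ and $(S',Z',X_{\ell-1})$ under $\Pr\nolimits_{\ell-1}$ have laws within $5\eta$.}
\end{equation}
In particular, $(\tilde X,X_\ell)$ has law within $5\eta$ of $\nu_0$.
The pair $(X_1,X_0)$ has law exactly $\nu_0$.

\begin{claim}\label{clm:sandwich}
With probability at least $1-2\zeta-o(1)$, we have $O_+\ge\frac\zeta2v(X_0)>0$ and $O'_+\le\frac2\zeta v(\tilde X)$.
\end{claim}
\begin{proof}
Under $\Pr_1$, the pair $(S,Z)$ has density $U_v(S)$ with respect to its original law.
So $\Pr_1[U_v(S)<\zeta v(X_0)]\le\zeta$, and by Claim~\ref{clm:parts}, $\Pr_1[O_+<U_v(S)/2]\le6\eta$.
Similarly, $\Pr_{\ell-1}[v(X_{\ell-1})<\zeta U_v(S')]\le\zeta$ and $\Pr_{\ell-1}[O'_+>2U_v(S')]\le3\eta$.
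The last two bounds transfer to $\Pr_1$ by~\eqref{eq:couple}.
\end{proof}

So the observed values are off by at most one step at each end.
We have no moment bound on the size of a step.
However, there are only $O(\lambda)$ dyadic sizes, and by recurrence, a size that occurs at an end also occurs many times along the walk.

\begin{claim}\label{clm:recur}
With probability at least $1-2\zeta-o(1)$, both $\gamma(X_1,X_0)$ and $\gamma(\tilde X,X_\ell)$ are at most $4+\Psi/4$.
\end{claim}
\begin{proof}
The second marginal of $\nu_0$ is within $\eta/\ell$ of $\mu$.
By coupling, there is a law $\nu$ on pairs, within $\eta/\ell$ of $\nu_0$, with both marginals equal to $\mu$.
Let $W_1,\dots,W_\ell$ be the stationary Markov chain whose steps have law $\nu$.
Its law is within $\eta$ of that of $X_1,\dots,X_\ell$.

We have $v\le\exp(\log^2k)$ and $\mu(v<1/k)\le1/k$, so $\nu(\gamma>2\log^2k)\le1/k$.
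For integers $a\ge2$ with $2^a\le2\log^2k$, let $J_a$ be the set of pairs with $\gamma\in[2^a,2^{a+1})$.
There are at most $4\lambda$ such $a$.
Let $B_a$ be the set of states from which the next $\nu$-step lies in $J_a$ with probability at least $\zeta/(4\lambda)$.
Then
\begin{equation}\label{eq:rare}
\nu\{(i,j):\ (i,j)\in J_a\text{ and }i\notin B_a\text{ for some }a\}\le\zeta .
\end{equation}

Let $z=\lceil\lambda^2\rceil$, and extend the chain $W$ to all positive times.
Consider the event that $W_m\in B_a$ but fewer than $z$ of $W_m,\dots,W_{m+\ell-2}$ lie in $B_a$.
This event holds for fewer than $z$ values $m\in\{1,\dots,\ell-1\}$, as one sees from the first such $m$.
By stationarity, its probability for $m=1$ is at most $z/(\ell-1)$.
Each visit to $B_a$ is followed by a step in $J_a$ with conditional probability at least $\zeta/(4\lambda)$.
So the probability that, for some $a$, we have $W_1\in B_a$ while fewer than $16$ of the $\ell-1$ steps lie in $J_a$ is at most
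\begin{equation}\label{eq:often}
4\lambda\Big(\frac{z}{\ell-1}+\Pr\big[\mathrm{Bin}\big(z,\tfrac{\zeta}{4\lambda}\big)<16\big]\Big)=o(1).
\end{equation}

Apply~\eqref{eq:rare} to $(X_1,X_0)$ and~\eqref{eq:often} to $X_1,\dots,X_\ell$.
With probability at least $1-\zeta-o(1)$, either $\gamma(X_1,X_0)<4$, or this step lies in some $J_a$ that also contains $16$ steps of the walk.
In the latter case, $\Psi\ge16(2^a-2\log2)\ge4\cdot2^{a+1}\ge4\gamma(X_1,X_0)$.

This argument used only the law of the extra step and the law of the walk, not their joint law.
So it also applies to $(\tilde X,X_\ell)$, using the time reversal of $W$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
With probability at least $1-5\zeta-o(1)$, the first conclusion of Claim~\ref{clm:drop} and the conclusions of Claims~\ref{clm:sandwich} and~\ref{clm:recur} all hold.
Since
\[
\log\frac{v(X_0)}{v(\tilde X)}=\gamma(X_1,X_\ell)-\gamma(X_1,X_0)-\gamma(\tilde X,X_\ell),
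\]
we then have $O_+>0$ and $O_+\ge e^{\Psi/2-c_1}O'_+$.
This rules out the second event in~\eqref{eq:sym}, and it implies the first whenever $\Psi>4c_1$.
So the left side of~\eqref{eq:sym} is at least $c_0/8-10\zeta-o(1)=c_0/40-o(1)$, a contradiction.
\end{proof}

\section{A Probe for Graphs of Large Degree}\label{sec:large}

In this section we prove Proposition~\ref{prop:large}.
Let $G$ be $d$-balanced with $\kappa=O(k)$ vertices.
Since $\log d\le2\log k$, the hypotheses give
\begin{equation}\label{eq:params}
\frac{3\lambda\log k}{\log d}\le\frac{\log k\log D}{\log d}\le10^{-4}\log d,\qquad D\le d^{1/5000},\qquad\polylog(k)=d^{o(1)}.
\end{equation}
In the next two subsections we fix a length $3\le\ell\le\log k$ and construct a view of that length.

\subsection{Cutting the Walks into Pieces}\label{sec:pieces}

Let $W(i,j)=\Pr[X_0=i,X_\ell=j]$.
This matrix is symmetric.
Its row sums are at most $2/\kappa$, its entries are at most $2/(\kappa d)$, and its nonzero entries are at least $W_{\min}=(2\kappa)^{-1}(2d)^{-\ell}$.
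Put $a=\log d/(16\lambda)$.

Start with a copy $\widetilde W$ of $W$.
For $\tau=1,2,\dots$, until $\widetilde W=0$, choose a nonempty vertex set $A_\tau$ maximizing
\[
\frac{\widetilde W(A\times A)}{|A|\cdot(\log_2(2|A|))^{a}} .
\]
The restriction of $\widetilde W$ to $A_\tau\times A_\tau$ is \emph{piece $\tau$}.
Set these entries of $\widetilde W$ to zero and continue.
Let $k_\tau=|A_\tau|$, and let $w_\tau$ be the mass of the piece.

Let $\tau(X_0,X_\ell)$ be the piece containing the pair $(X_0,X_\ell)$, and define $S$ and $S'$ as in Section~\ref{sec:drift}.
We call their possible values \emph{states}.
Let $R$ be the reversible chain on states whose steps have the law of $(S,S')$.
It never leaves a piece.
Write $R_\tau$ for its restriction to piece $\tau$, and $\pi_\tau$ for the stationary law conditioned on that piece.

\begin{lemma}\label{lem:pieces}
The number of states is $\sum_\tau k_\tau\le\kappa d^{1/6}$.
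Moreover, for each piece and every $m\ge0$, with $\delta_\tau=\min\{1,\,a/\log(2k_\tau)\}$,
\[
\log\operatorname{tr}R_\tau^{2m}\le(1-\delta_\tau/2)^m\log k_\tau+0.01\log d .
\]
\end{lemma}
\begin{proof}
Let $m_\tau$ be the total mass of $\widetilde W$ just before piece $\tau$ is removed.
Comparing $A_\tau$ with the whole vertex set, and using $(\log_2(2\kappa))^a\le d^{1/8}$, gives $k_\tau\le\kappa d^{1/8}w_\tau/m_\tau$.
Also $\sum_\tau w_\tau/m_\tau\le1+\log(1/W_{\min})\le\polylog(k)$.
This bounds $\sum_\tau k_\tau$.

Fix a piece and write $\delta=\delta_\tau$.
Removing a vertex $i$ from $A_\tau$ loses mass at most $2w_\tau\pi_\tau(i)$, so maximality gives $\pi_\tau(i)\ge1/(2k_\tau)$.
Let $\mu\le1/2$, and let $B\subseteq A_\tau$ be nonempty with $\pi_\tau(B)\le\mu$.
Then $|B|\le2\pi_\tau(B)k_\tau$.
By maximality again, a stationary step $(Y,Y')$ of $R_\tau$ satisfies
\[
\Pr[Y,Y'\in B]\le\frac{|B|}{k_\tau}\Big(\frac{\log(2|B|)}{\log(2k_\tau)}\Big)^a\le\theta\,\pi_\tau(B),\qquad\text{where }\theta=2(2\mu)^{\delta}.
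\]

We claim that the restriction of $R_\tau$ to any such $B$ has operator norm at most $\sqrt{2\theta}$.
This is the usual Cheeger argument.
We may assume that $\theta\le1$, and it suffices to consider $f\ge0$ supported on $B$ with $\|f\|_2=1$.
Integrating over the level sets of $f^2$ and using Cauchy--Schwarz,
\[
2(1-\theta)\le\E|f(Y)^2-f(Y')^2|\le2\sqrt{1-\ip{f}{R_\tau f}^2},
\]
which proves the claim.

Now let $f\ge0$ have mean $1$, and let $g=R_\tau f$.
The set $B$ where $f$ or $g$ exceeds $2/\mu$ has measure at most $\mu$.
Splitting $f$ and $g$ according to $B$ gives
\[
\|g\|_2^2=\ip{g}{R_\tau f}\le\sqrt{2\theta}\,\|f\|_2\|g\|_2+4/\mu,
\qquad\text{and so}\qquad
\|g\|_2^2\le2\theta\|f\|_2^2+8/\mu .
\]
Let $T_m=\operatorname{tr}R_\tau^{2m}=\E_{i\sim\pi_\tau}\|R_\tau^m(i,\cdot)/\pi_\tau\|_2^2$, so that $T_0=k_\tau$ and $T_m\ge1$.
Take $\mu=T_m^{-1/2}/2$, apply the last bound to $f=R_\tau^m(i,\cdot)/\pi_\tau$, and average over $i$.
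This gives
\[
T_{m+1}\le4T_m^{1-\delta/2}+16T_m^{1/2}\le20\,T_m^{1-\delta/2}.
\]
Hence $\log T_m\le(1-\delta/2)^m\log k_\tau+6/\delta$.
Finally, $1/\delta\le32\lambda\log k/\log d$, so $6/\delta\le0.01\log d$ by~\eqref{eq:params}.
\end{proof}

\subsection{Smoothed Comparisons Have Small Width}

Let $t=\lceil\lambda^3\rceil$.
Our view of length $\ell$ uses the function $\tau$ above and the kernel $J=R^t$.

A \emph{smoothed comparison} is a function of two states of the form
\[
\Phi(\sigma,\sigma')=\Pr[y(Z)>y'(Z')],\qquad Z\sim R^{j}(\sigma,\cdot)\text{ and }Z'\sim R^{j'}(\sigma',\cdot)\text{ independent},
\]
where $j,j'\ge t$ and $y,y'$ are arbitrary real functions.

\begin{lemma}\label{lem:product}
Let $(Y,Y')$ be any random pair of states that lie in the same piece and that each have the stationary law of $R$.
Then all the variables $\Phi(Y,Y')$, where $\Phi$ is a smoothed comparison, lie within $L_2$-distance $D^{-1/2}$ of one family of width at most $\sqrt\kappa$.
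\end{lemma}
\begin{proof}
We draw two consequences from Lemma~\ref{lem:pieces}.
First, $(1-\delta_\tau/2)^t\le\max\{1/2,\,1-\delta_\tau t/4\}$.
If $\delta_\tau<1$, then $\frac14\delta_\tau t\log k_\tau\ge at/8\ge\log d$.
So in all cases
\begin{equation}\label{eq:trace}
\operatorname{tr}R_\tau^{2t}\le d^{0.01}\big(\sqrt{k_\tau}+k_\tau/d\big).
\end{equation}
Second, let $r$ be the number of eigenvalues of $R_\tau$ with absolute value at least $D^{-1/t}$.
Take $m=\lceil4\lambda/\delta_\tau\rceil\le160\lambda^2\log k/\log d$.
Then $(1-\delta_\tau/2)^m\log k_\tau\le1$, and by~\eqref{eq:params},
\begin{equation}\label{eq:rank}
r\le D^{2m/t}\operatorname{tr}R_\tau^{2m}\le d^{0.02}.
\end{equation}

Consider a product $R^tg(Y)\cdot R^tg'(Y')$ with $|g|,|g'|\le1$, and condition on the piece $\tau$.
We keep the first factor as it is and approximate only the second.
Let $\xi(\sigma)\in\mathbb R^r$ list the values at $\sigma$ of orthonormal eigenfunctions for the $r$ large eigenvalues.
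There is a vector $z$ with $\|z\|_2\le1$ such that $R^tg'$ is within $1/D$ of $\ip{\xi}{z}$ in $L_2(\pi_\tau)$.
Let $\bar\xi=\xi\cdot\one[\|\xi\|_2^2\le D^2r]$.
Since $\E\|\xi\|_2^2=r$, the truncation affects a set of measure at most $D^{-2}$.
Both factors of the product are bounded by $1$, so the product is within $L_2$-distance $2/D$ of
\[
R^tg(Y)\cdot\ip{\bar\xi(Y')}{z}=\Big\langle\frac{R_\tau^t(Y,\cdot)}{\pi_\tau}\otimes\bar\xi(Y'),\ g\otimes z\Big\rangle .
\]
Conditioned on the piece, these functions have squared width at most $D^2r\operatorname{tr}R_\tau^{2t}$.
By~\eqref{eq:params}, \eqref{eq:trace} and~\eqref{eq:rank}, this is at most $d^{0.04}(\sqrt{k_\tau}+k_\tau/d)$.

We have $w_\tau\le2k_\tau/\kappa$ and $w_\tau\le2k_\tau^2/(\kappa d)$, and hence also $w_\tau\le2k_\tau^{3/2}/(\kappa\sqrt d)$.
By Fact~\ref{fact:width}(c), the width over all pieces is at most
\[
\sum_\tau\sqrt{w_\tau\,d^{0.04}\big(\sqrt{k_\tau}+k_\tau/d\big)}\le\frac{2d^{-0.23}}{\sqrt\kappa}\sum_\tau k_\tau\le2d^{-0.06}\sqrt\kappa .
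\]

It remains to write comparisons in terms of products.
Replace the values of $y$ and $y'$ by their ranks among all distinct values of the two functions.
These ranks have $L=O(\log k)$ bits.
One rank exceeds another exactly when, at some position, the earlier bits agree and the current bits are $1$ and $0$.
The indicator that two prefixes agree is the expected product of their signs, when all prefixes receive independent random signs.
So $\one[y(Z)>y'(Z')]$ is $L$ times a convex combination of products $g(Z)g'(Z')$ with $|g|,|g'|\le1$.
Since $R^jg=R^t(R^{j-t}g)$, the variable $\Phi(Y,Y')$ is $L$ times a convex combination of the products treated above.
The lemma follows, because $2Ld^{-0.06}\le1$ and $2L/D\le D^{-1/2}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:large}}

We define a family $\mathcal T$ of functions from oriented edges to $[-1,1]$.
Let $N=\lambda^{O(1)}$ be as fixed at the end of the proof.
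For each $3\le\ell\le N+2$, take the view constructed above, and include the following functions of an edge $e$.
Here $g$ ranges over all functions bounded by $1$, and $\Phi$ over all smoothed comparisons.
\begin{enumerate}
\item[(T1)] The function $g(i)$, where $e=(i,j)$.
\item[(T2)] The functions $\E[g(S)\mid(X_m,X_{m+1})=e]$ for $1\le m<\ell$, and $\E[Rg(S)\mid(X_0,X_1)=e]$.
\item[(T3)] The functions $\E[\Phi(S,S')\mid(X_m,X_{m+1})=e]$ for $0\le m<\ell$.
\item[(T4)] The functions $\E[\Phi(S_0,S_t)\mid e_m=e]$ for $1\le m\le t\ell+2$, where $S_0,\dots,S_t$ and $e_1,\dots,e_{t\ell+2}$ are defined next.
\end{enumerate}
Let $S_0,\dots,S_t$ be a stationary walk of $R$.
Lift each of its steps to an $\ell$-step walk in $G$, drawn from the conditional law given $(S,S')$.
At each of the two ends, attach one more vertex, drawn independently from the conditional law of $X_1$ given $S=S_0$ or $S=S_t$, respectively.
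The steps of the resulting walk are $e_1,\dots,e_{t\ell+2}$.
Each of them is a uniform oriented edge.

\begin{claim}\label{clm:cheap}
Under the uniform law on oriented edges, $\mathcal T$ lies within distance $D^{-1/2}$ of a family of width $\lambda^{O(1)}\sqrt\kappa$.
\end{claim}
\begin{proof}
There are $\lambda^{O(1)}$ choices of type, $\ell$ and $m$, so it suffices to treat each one.
Type (T1) has width at most $\sqrt\kappa$.
Types (T3) and (T4) are covered by Lemma~\ref{lem:product} and Fact~\ref{fact:width}(b).

For (T2) we use Fact~\ref{fact:width}(d) and the bound $\kappa d^{1/6}$ on the number of states.
If $m\ge1$, then given $(X_m,X_{m+1})$, every value of $X_0$ has probability at most $1/d$.
So the squared width is at most $\kappa d^{1/6}/d\le\kappa$.
For $Rg(S)=\E[g(S')\mid S]$, the squared width is at most $(\kappa d^{1/6})^2\max_{i,j}W(i,j)\le\kappa$.
\end{proof}

The function $\E[g(S)\mid X_0,X_1]$ is deliberately left out of (T2), since its squared width can be as large as the number of states.
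This is why Proposition~\ref{prop:drift} is phrased in terms of $X_1$ rather than $X_0$.

Define the seminorm $\|h\|_*=\sup_{f\in\mathcal T}|\E[f\,\nabla h]|$, which is at most $\osc_1(h)$.

\begin{claim}\label{clm:signal}
For every function $h$ on the vertices of $G$, we have $\osc_1(h)\le\lambda^{O(1)}\|h\|_*$.
\end{claim}
\begin{proof}
We check the hypotheses of Proposition~\ref{prop:drift} for the walk on $G$.
Conditions~\eqref{A1}, \eqref{A2} and~\eqref{A4} hold with $K=1$.
They follow from (T1), (T2) and (T3), respectively, by telescoping along the walk.
The remaining condition~\eqref{A3} asks for a bound on $\E|U(S_0)-U(S_t)|$, where $U=U_h$.

To get it, we first apply Proposition~\ref{prop:drift} to the chain $R^t$.
Its stationary law is at least $W_{\min}\ge\exp(-\log^2k)$, because $\ell\le\lambda^{O(1)}$.
For a function $H$ on states, let
\[
\|H\|_\circ=\max\Big\{\|H-R^tH\|,\ \sup_\Phi\big|\E[\Phi(S_0,S_t)(H(S_0)-H(S_t))]\big|\Big\}.
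\]
This seminorm is at most $\E|H(S_0)-H(S_t)|$.
Use the trivial views of the chain $R^t$, in which the symmetric function is constant and the kernel is the identity.
Then~\eqref{A1}, \eqref{A2} and~\eqref{A3} hold with $K=1$.
So does~\eqref{A4}, by telescoping: conditioned on any step other than the first and the last, a comparison of the two ends of the walk has expectation equal to a smoothed comparison of that step.
We conclude that
\begin{equation}\label{eq:inner}
\E|U(S_0)-U(S_t)|\le K_0\|U\|_\circ,\qquad K_0=O(\lambda^{24}).
\end{equation}

Next we bound $\|U\|_\circ$.
The variable $h(X_\ell)-U(S')=\E[h(X_\ell)-h(X_{\ell-1})\mid S']$ is a function of $S'$.
So for $|g|\le1$,
\[
\E[g(S)(U(S)-U(S'))]=\E[g(S)(h(X_1)-h(X_\ell))]+\E[Rg(S')(h(X_\ell)-h(X_{\ell-1}))].
\]
By (T2) and reversal, the right side is at most $\ell\|h\|_*$.
Thus $\|U-RU\|\le\ell\|h\|_*$, and so $\|U-R^tU\|\le t\ell\|h\|_*$.
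By the choice of the two attached vertices,
\[
\E[\Phi(S_0,S_t)(U(S_0)-U(S_t))]=\sum_{m=1}^{t\ell+2}\E[\Phi(S_0,S_t)\nabla h(e_m)],
\]
which is at most $(t\ell+2)\|h\|_*$ in absolute value by (T4).
Hence $\|U\|_\circ\le2t\ell\|h\|_*$.

By~\eqref{eq:inner}, condition~\eqref{A3} holds with $K=2tK_0$, which does not depend on $\ell$ or $N$.
We fix $N=\lambda^{O(1)}$ to be the value that Proposition~\ref{prop:drift} assigns to this $K$.
The proposition now gives the claim.
\end{proof}

For each $x$, choose $f_x\in\mathcal T\cup(-\mathcal T)$ with $\E[f_x\nabla h_x]\ge\frac12\|h_x\|_*$, and let $\omega$ be uniform.
By Claim~\ref{clm:cheap}, this probe has slack $D^{-1/2}$.
By Claim~\ref{clm:signal}, its signal is at least $\lambda^{-O(1)}\sum_x\osc_1(h_x)\ge\vartheta/\lambda^{O(1)}$.
This proves Proposition~\ref{prop:large}, and with it Theorems~\ref{thm:main} and~\ref{thm:tradeoff}.\qed

\medskip
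The power of $\log k$ in Theorem~\ref{thm:main} comes entirely from the degree that Proposition~\ref{prop:large} requires.
A positive answer to the next question would give factor $(\log\log k)^{O(1)}$ with $\tilde O(k)$ users.

\begin{question}
Does Proposition~\ref{prop:large} hold under the weaker assumption $\log d\ge\lambda^{O(1)}\log D$?
\end{question}

\end{document}
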